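\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hn}[1]{\|#1\|_{1/2}}

\title{Optimizing Team Contracts Beyond Separable Production:\\
A Threshold at Elasticity Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a principal who pays a team of agents with shares of its output. Production is smooth and strictly concave, and equilibrium efforts are interior. Zuo (2024) proved that equilibrium output is quasiconcave in the shares for a class of separable production functions. We show that quasiconcavity always forces the elasticity of substitution $\sigma$ to be at most two. This condition is also sufficient on a class that contains Zuo's class and homothetic production. We then drop separability and homotheticity, and assume that returns to scale are at most a fixed $d<1$. For $n$ agents and an elasticity bound $\sigma>1$, we determine the best approximation ratio attainable with polynomially many oracle queries. It is $\frac1d\ln\frac1{1-d}$, up to an arbitrarily small error, for $1<\sigma\le2$, and it is $\Theta\big((n/\log n)^{\frac{d}{1-d}\cdot\frac{\sigma-2}{\sigma-1}}\big)$ for $\sigma>2$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms.
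\end{abstract}

\section{Introduction}
A principal who sees only the total output of a team has to reward its members on the basis of that output \citep{holmstrom}. The simplest arrangement gives agent $i$ a share $\beta_i$. The agents then play an equilibrium, which produces some output $F(\beta)$, and the principal keeps $(1-\sum_i\beta_i)F(\beta)$. Choosing the shares is difficult because a change in one share moves the effort of every agent.

\citet{zuo24} calls $F$ the \emph{induced production function}. His main theorem states that $F$ is quasiconcave if production is strongly separable and each component satisfies a curvature condition. The principal's problem then splits into convex programs. He asks whether the condition can be weakened. We consider this question together with a second one: how well can the principal do when $F$ is not quasiconcave? Both answers depend on how production behaves as a function of the \emph{square roots} of the efforts.

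\subsection{An Example}
Suppose that three agents work in pairs on three projects, so that efforts $a=(a_1,a_2,a_3)$ produce
\[
f(a)=(a_1a_2)^{1/3}+(a_1a_3)^{1/3}+(a_2a_3)^{1/3}.
\]
Agent $i$ bears the cost $a_i$. The ratio $\partial_1f/\partial_2f$ depends on $a_3$, so $f$ is not strongly separable and Zuo's theorem does not apply.

In equilibrium $\partial_if(a)=1/\beta_i$. The Cauchy--Schwarz inequality and Euler's identity give
\[
\Big(\sum_i\sqrt{a_i}\Big)^2\le\Big(\sum_i\beta_i\Big)\sum_i\frac{a_i}{\beta_i}
=\frac23\Big(\sum_i\beta_i\Big)f(a),
\]
with equality when $\beta_i$ is proportional to $\sqrt{a_i}$. The right side is two thirds of the total pay. Thus the principal's expense is governed by the sum of the variables $z_i=\sqrt{a_i}$. In these variables production is quasiconcave, because $(x_1x_2+x_1x_3+x_2x_3)^{1/2}$ is concave and increasing and $x_i=z_i^{2/3}$ is concave. We will see that for a homogeneous function such as $f$, quasiconcavity in $z$ is equivalent to quasiconcavity of $F$. Without homogeneity, Euler's identity is replaced by a bound on the returns to scale, and the same calculation leads to an approximation algorithm.

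\subsection{Summary and Outline}
Section~\ref{sec:model} gives the model. Throughout, $f$ is \emph{regular}: it is continuously differentiable and strictly concave, with interior equilibria. We say that $f$ has elasticity of substitution at most $\sigma$ if it is quasiconcave in the variables $a_i^{1-1/\sigma}$. This matches the usual notion for CES functions, and $\sigma=\infty$ imposes no restriction.

Section~\ref{sec:qc} strengthens Zuo's theorem. For every regular $f$, quasiconcavity of $F$ is equivalent to convexity of a marginal cost function, and it implies elasticity at most two. The converse of this implication holds on a block-separable class (Theorem~\ref{thm:qc}). Zuo's theorem is the case of one agent per block, and homothetic production is the case of a single block.

Sections~\ref{sec:alg} and~\ref{sec:lb} treat all regular $f$ with elasticity at most $\sigma$ and returns to scale at most $d<1$. Here $F$ need not be quasiconcave. For fixed $\sigma$ and $d$, the best approximation ratios attainable with polynomially many oracle queries are as follows (Theorems~\ref{thm:alg1}--\ref{thm:lb2}).
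\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $1<\sigma\le2$ & $2<\sigma\le\infty$\\\hline
homogeneous of degree $d$ & $1+\varepsilon$ & $\Theta((n/\log n)^{\alpha})$\\
returns to scale at most $d$ & $\rho_d+\varepsilon$, but not $\rho_d-\varepsilon$ & $\Theta((n/\log n)^{\alpha})$
\end{tabular}
\end{center}
Here $\varepsilon>0$ is an arbitrary constant and
\begin{equation}\label{eq:const}
\rho_d=\frac1d\ln\frac1{1-d},\qquad \alpha=\frac d{1-d}\cdot\frac{\sigma-2}{\sigma-1},
\end{equation}
with $\alpha=d/(1-d)$ for $\sigma=\infty$. For instance, $\rho_{1/2}=2\ln2\approx1.39$.

\section{Related Work}
Moral hazard in teams goes back to \citet{holmstrom}, and we use the formulation of \citet{zuo24}. The closest later work is \citet{zuo26}, which studies homogeneous production under budget balance. It describes the equilibrium as the maximizer of a potential, and reduces the choice of shares to maximizing $f(a)-(\sum_i\sqrt{a_i})^2$, with shares proportional to $\sqrt{a_i}$. It shows that this is a concave problem for supermodular $f$ of degree below $1/2$, and it gives a hardness result excluding an FPTAS in general. Our surrogate objective and the square-root rule come from that reduction. We show that they give optimal guarantees without homogeneity, that the underlying convexity condition is necessary, and how the approximation ratio grows once the condition fails. Our lower bounds count queries, so they are of a different kind from that hardness result.

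The value two has appeared as a critical elasticity before. \citet{ray} show that it decides whether equal shares maximize surplus in a joint project with CES production. \citet{dgs} derive necessary first-order conditions for optimal team contracts under general production, and solve the Cobb--Douglas and CES cases.

Most algorithmic work on teams concerns finitely many actions; see \citet{defk} and \citet{fss}. \citet{klw} study continuous effort for a single agent. We borrow several devices from this literature and its neighbors. Averaging a share $t$ against the weight $1/(1-t)$ is the randomization that \citet{pt} use for robust contracts. Our lower bounds hide a random set of agents, as in \citet{defk}, and one of them contains an equal-revenue agent in the spirit of \citet{drt}. The role of $n/\log n$ parallels that in oracle approximation of the radii of convex bodies \citep{brieden}.

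\section{Team Production Model}\label{sec:model}
There are $n$ agents. Under a contract $\beta\in\R^n_{++}$ and efforts $a\in\R^n_+$, agent $i$ has utility $\beta_if(a)-a_i$. Powers of vectors and inequalities between vectors are taken coordinatewise.

\begin{definition}
A continuous function $f:\R^n_+\to\R_+$ with $f(0)=0$ is \emph{regular} if it is $C^1$ and strictly concave on $\R^n_{++}$, and $\nabla f$ maps $\R^n_{++}$ onto $\R^n_{++}$.
\end{definition}

All production functions below are regular. The conditions $\beta_i\partial_if(a)=1$ then have a unique solution $a(\beta)>0$, which is the purpose of the Inada conditions in \citet{zuo24}. As in that paper, the agents play the equilibrium $a(\beta)$. It is the unique maximizer of $f(a)-\sum_ia_i/\beta_i$ over $\R^n_+$. We write
\[
F(\beta)=f(a(\beta)),\qquad U(\beta)=\Big(1-\sum_i\beta_i\Big)F(\beta),\qquad \OPT(f)=\sup_{\beta>0}U(\beta).
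\]

\begin{definition}
Let $\sigma\in(1,\infty]$ and $r=1-1/\sigma\in(0,1]$. A function $f$ has \emph{elasticity at most $\sigma$} if $x\mapsto f(x^{1/r})$ is quasiconcave. It has \emph{returns to scale at most $d$} if $a\cdot\nabla f(a)\le d\,f(a)$ for all $a>0$. For $d\in(0,1)$, the class of regular functions with both properties is denoted $\cF(r,d)$.
\end{definition}

A CES function $(\sum_ik_ia_i^{r'})^{d/r'}$ of two or more efforts has elasticity at most $\sigma$ exactly when $r'\le r$. The classes $\cF(r,d)$ grow with $r$, because a nondecreasing quasiconcave function of concave functions is quasiconcave. Elasticity two corresponds to $r=1/2$, and the exponent in \eqref{eq:const} is $\alpha=(2-1/r)d/(1-d)$. The bound on returns to scale says that $t^{-d}f(ta)$ is nonincreasing in $t$, so
\begin{equation}\label{eq:scale}
f(ta)\ge t^df(a)\quad(0<t\le1),\qquad f(ta)\le t^df(a)\quad(t\ge1).
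\end{equation}

An algorithm knows $n,r,d$ and accesses $f$ through queries. An \emph{effort query} at $a>0$ returns $f(a)$ and $\nabla f(a)$. A \emph{contract query} at $\beta>0$ returns $a(\beta)$ and $F(\beta)$. Arithmetic on real numbers, including taking powers, is exact. An algorithm has \emph{ratio} $\rho$ on a class if its output $\beta>0$ satisfies $\mathbb E\,U(\beta)\ge\OPT(f)/\rho$ for every $f$ in the class. Implicit constants may depend on $r$ and $d$.

We will repeatedly use the following standard fact.
\begin{itemize}
\item[(H)] A positive quasiconcave function on $\R^n_{++}$ that is homogeneous of degree one is concave. Hence, for a positive function $c$ that is homogeneous of degree $-1$, the following are equivalent: $c$ is quasiconvex, $1/c$ is concave, and $c$ is convex.
\end{itemize}

\section{Characterizing Quasiconcavity of the Induced Production Function}\label{sec:qc}
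Our necessary condition applies to every regular $f$. For sufficiency we use the structure below. An \emph{aggregator} is a continuous, concave, nondecreasing function on a closed orthant that is homogeneous of degree one, and is positive and $C^1$ in the interior.

\begin{assumption}\label{ass:block}
The agents are partitioned into blocks $B_1,\dots,B_J$ such that the following hold.
\begin{enumerate}
\item For $a>0$ we have $f(a)=h\big(\sum_jg_j(u_j(a_{B_j}))\big)$, where the $u_j$ are aggregators, and $h$ and the $g_j$ are $C^1$ with positive derivatives.
\item Each $1/g_j'$ is injective, and $y_j=g_j\circ(1/g_j')^{-1}$ is strictly increasing and concave on the range of $1/g_j'$.
\end{enumerate}
\end{assumption}

We begin by relating $F$ to the cost of production. Let $\bar q=\sup f\in(0,\infty]$.

\begin{lemma}\label{lem:ray}
For each $\beta>0$, the map $t\mapsto F(t\beta)$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,\bar q)$. Let $q\mapsto M(\beta,q)$ be its inverse. Then
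\begin{align}
\int_0^tF(t'\beta)\,\mathrm dt'&=\max_{a\ge0}\Big\{tf(a)-\sum_ia_i/\beta_i\Big\},\label{eq:intF}\\
\int_0^qM(\beta,q')\,\mathrm dq'&=\min\Big\{\sum_ia_i/\beta_i:\ f(a)\ge q\Big\}.\label{eq:intM}
\end{align}
\end{lemma}
\begin{proof}
Write $e(a)=\sum_ia_i/\beta_i$ and $a_t=a(t\beta)$, so that $a_t$ is the unique maximizer of $tf-e$. The continuous bijection $\nabla f$ of $\R^n_{++}$ is a homeomorphism by invariance of domain. Hence $a_t$ is continuous and injective in $t$. For $t<t'$, adding the two strict optimality inequalities gives $(t'-t)(f(a_{t'})-f(a_t))>0$. Comparison with $a=0$ gives $e(a_t)\le tf(a_t)$, so $a_t\to0$ as $t\to0$. For every $a$ we have $f(a_t)\ge f(a)-e(a)/t$, so $f(a_t)\to\bar q$ as $t\to\infty$.

The right side of \eqref{eq:intF} is convex in $t$, has subgradient $f(a_t)$, and tends to $0$ as $t\to0$. This proves \eqref{eq:intF}. For $t=M(\beta,q)$ and every $a$ we have $e(a)\ge e(a_t)+t(f(a)-q)$. So the right side of \eqref{eq:intM} equals $e(a_t)$ and, as a function of $q$, has subgradient $t$. It tends to $0$ as $q\to0$, which proves \eqref{eq:intM}.
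\end{proof}

By \eqref{eq:intM}, $M(\beta,q)$ is the marginal cost of output when effort $i$ has price $1/\beta_i$. The next lemma explains the role of square roots.

\begin{lemma}\label{lem:sqrt}
Let $K\subseteq\R^n_+$ be nonempty, closed and convex, with $K+\R^n_+\subseteq K$. The function $c_K(\beta)=\min_{a\in K}\sum_ia_i/\beta_i$ is convex on $\R^n_{++}$ if and only if the set $Z=\{z\ge0:z^2\in K\}$ is convex.
\end{lemma}
\begin{proof}
The function $\sum_iz_i^2/\beta_i$ is jointly convex in $(z,\beta)$. If $Z$ is convex, its minimum over $z\in Z$ is therefore convex in $\beta$.

Conversely, let $c_K$ be convex. A point $a\ge0$ outside $K$ is strictly separated from $K$ by a nonnegative vector, and the separation stays strict if we add a small multiple of $\one$ to that vector. So $a\ge0$ lies in $K$ whenever $\sum_ia_i/\beta_i\ge c_K(\beta)$ for all $\beta>0$. Take positive $z',z''\in Z$ with midpoint $z$, and any $\beta>0$. Define
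\[
\beta_i'=\beta_iz_i'/z_i,\qquad \beta_i''=\beta_iz_i''/z_i.
\]
The midpoint of $\beta'$ and $\beta''$ is $\beta$, so
\[
c_K(\beta)\le\frac{c_K(\beta')+c_K(\beta'')}2
\le\frac12\sum_i\Big(\frac{(z_i')^2}{\beta_i'}+\frac{(z_i'')^2}{\beta_i''}\Big)=\sum_i\frac{z_i^2}{\beta_i}.
\]
Thus $z\in Z$. Since $Z$ is closed and its positive points are dense in it, $Z$ is convex.
\end{proof}

The following lemma extends the fixed-point identity of \citet[Lemma~1]{zuo24} from single agents to blocks.

\begin{lemma}\label{lem:block}
Under Assumption~\ref{ass:block}, let $K_j=\{u_j\ge1\}$ and $b_j(\beta)=1/c_{K_j}(\beta_{B_j})$. If $F(\beta)=h(\tau)$, then $\sum_jy_j(h'(\tau)b_j(\beta))=\tau$.
\end{lemma}
\begin{proof}
Let $a=a(\beta)$ and $v_j=u_j(a_{B_j})$, so that $\sum_jg_j(v_j)=\tau$. The first-order conditions in block $j$ read
\[
(1/\beta_i)_{i\in B_j}=h'(\tau)g_j'(v_j)\nabla u_j(a_{B_j}).
\]
By concavity and homogeneity, $\nabla u_j(a_{B_j})\cdot a'\ge u_j(a')$ for all $a'\ge0$, with equality for multiples of $a_{B_j}$. Hence $c_{K_j}(\beta_{B_j})=h'(\tau)g_j'(v_j)$. This gives $1/g_j'(v_j)=h'(\tau)b_j(\beta)$, and so $g_j(v_j)=y_j(h'(\tau)b_j(\beta))$. Now sum over $j$.
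\end{proof}

\begin{theorem}\label{thm:qc}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] $F$ is quasiconcave if and only if $M(\cdot,q)$ is convex for every $q\in(0,\bar q)$.
\item[(b)] If $F$ is quasiconcave, then $f$ has elasticity at most two.
\item[(c)] Under Assumption~\ref{ass:block}, the following are equivalent: $F$ is quasiconcave; $f$ has elasticity at most two; every $u_j$ has elasticity at most two.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $\{\beta:M(\beta,q)\le t\}=t^{-1}\{\beta:F(\beta)\ge q\}$. So $F$ is quasiconcave exactly when every $M(\cdot,q)$ is quasiconvex. These functions are homogeneous of degree $-1$, and (H) applies.

(b) Let $K=\{f\ge q\}$ with $0<q<\bar q$. By (a) and \eqref{eq:intM}, $c_K$ is an integral of convex functions. By Lemma~\ref{lem:sqrt}, $\{z\ge0:f(z^2)\ge q\}$ is convex. For other values of $q$ this set is empty or is the whole orthant.

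(c) The first statement implies the second by (b). The second implies the third, as we see by fixing positive efforts outside $B_j$ and using continuity of $u_j$ at the boundary.

Assume the third statement. By Lemma~\ref{lem:sqrt} and (H), each $b_j$ is concave. It is also positive and homogeneous of degree one. Let $q=h(\tau)\in(0,\bar q)$, let $F(\beta'),F(\beta'')\ge q$, and let $\beta$ be the midpoint of $\beta'$ and $\beta''$. Write $t,t',t''$ for the values of $M(\cdot,q)$ at $\beta,\beta',\beta''$, so that $t',t''\le1$. If $t>1$, then
\[
b_j(t\beta)>\tfrac12\big(b_j(t'\beta')+b_j(t''\beta'')\big)\quad\text{for all }j.
\]
Apply Lemma~\ref{lem:block} to $t\beta$, $t'\beta'$ and $t''\beta''$. Since the $y_j$ are strictly increasing and concave, we obtain $\tau>\frac12(\tau+\tau)$, which is impossible. So $t\le1$, that is, $F(\beta)\ge q$. As $F$ is continuous, it is quasiconcave.
\end{proof}

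\paragraph{Examples} Part (c) applies to the following regular functions.
\begin{enumerate}
\item If every block is a single agent and $u_j(a_j)=a_j$, the condition on $u_j$ holds trivially. We recover the main theorem of \citet{zuo24}.
\item Let $f=\tilde h(u(a))$ be homothetic, where $u$ is an aggregator and $\tilde h$ is $C^1$ with positive derivative. Take one block, $g_1=y_1=\ln$ and $h=\tilde h\circ\exp$. Then $F$ is quasiconcave if and only if $f(z^2)$ is quasiconcave. This covers the example in the introduction.
\item Each $u_j$ may be built from CES nests of any depth, with an agent of $B_j$ appearing in any number of nests, as long as every nest has parameter $r'\le1/2$. Indeed, $\sqrt{u_j(z^2)}$ is then built from CES nests with parameters $2r'\le1$, so it is concave.
\end{enumerate}

\begin{remark}
The converse of (b) fails without further assumptions. For $f=g(a_1)+g(a_2)$ we have $F=y(\beta_1)+y(\beta_2)$, where $y=g\circ(1/g')^{-1}$. If $F$ is quasiconcave, symmetry forces $y$ to be concave. For smooth $g$ with $g''<0$, this means $g'g'''\le3(g'')^2$. Start from $g(a)=a^{1/3}$ and add a perturbation supported in $[1,2]$ that is small in $C^2$ but has a large positive third derivative somewhere. The inequality then fails, while $f$ remains regular and $f(z^2)$ remains concave.
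\end{remark}

\section{Approximating the Optimal Contract via Convex Programs}\label{sec:alg}
From now on we assume only that $f\in\cF(r,d)$.

\subsection{A Surrogate Objective}
Write $\hn a=(\sum_i\sqrt{a_i})^2$, and define
\[
\Phi(a)=f(a)-\frac{\hn a}d,\qquad V=V(f)=\max_{a\ge0}\Phi(a).
\]
By \eqref{eq:scale}, the maximum is attained and is positive.

\begin{lemma}\label{lem:round}
We have $V/\rho_d\le\OPT(f)\le V$. Moreover, let $a>0$ and $\theta_i=\sqrt{a_i}/\sum_l\sqrt{a_l}$. For every integer $I\ge1$, one of the contracts $(jd/I)\theta$, $j=1,\dots,I$, has utility at least
\[
\frac{\Phi(a)}{\rho_d}\Big(1+\frac1{I(1-d)}\Big)^{-1}.
\]
If $f$ is homogeneous of degree $d$, then $U(d\theta)\ge\Phi(a)$.
\end{lemma}
\begin{proof}
For any contract $\beta$ and $a'=a(\beta)$, Cauchy--Schwarz gives
\[
\hn{a'}\le\Big(\sum_i\beta_i\Big)\,a'\cdot\nabla f(a')\le d\Big(\sum_i\beta_i\Big)f(a').
\]
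So $U(\beta)\le\Phi(a')\le V$.

Next let $t_j=jd/I$ and $U^*=\max_{1\le j\le I}U(t_j\theta)$. For $t\in(t_{j-1},t_j]$,
\[
F(t\theta)\le F(t_j\theta)\le\frac{U^*}{1-t_j}\le\Big(1+\frac1{I(1-d)}\Big)\frac{U^*}{1-t}.
\]
Since $\sum_ia_i/\theta_i=\hn a$, equation \eqref{eq:intF} yields
\[
d\,\Phi(a)\le\int_0^dF(t\theta)\,\mathrm dt\le\Big(1+\frac1{I(1-d)}\Big)U^*\ln\frac1{1-d}.
\]
This is the stated bound. Letting $I\to\infty$ and taking the supremum over $a>0$ gives $\OPT(f)\ge V/\rho_d$. In the homogeneous case, Euler's identity gives
\[
U(d\theta)=(1-d)F(d\theta)=\max_{a'\ge0}\Big\{f(a')-\sum_i\frac{a_i'}{d\theta_i}\Big\}\ge\Phi(a).\qedhere
\]
\end{proof}

It remains to maximize $\Phi$. Fix a maximizer $a^*$, and put $q^*=f(a^*)$ and $s^*=\hn{a^*}$. The next two lemmas locate the right scale and solve the programs we need. They are proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:range}
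We have $s^*\le dq^*$ and $V\le q^*\le V/(1-d)$. One contract query yields a number $V_0$ with $V_0\le V\le n^{d/(1-d)}V_0$.
\end{lemma}

\begin{lemma}\label{lem:ell}
Let $r\ge1/2$ and $0<\eta\le1/4$. Given a partition of the agents into blocks $B_j$ and numbers $w_j>0$, let $P=\{a\ge0:\sum_{i\in B_j}a_i^r\le w_j\text{ for all }j\}$. With $O(n^2\log(n/\eta))$ effort queries, and a number of operations polynomial in $n$ and $\log(1/\eta)$, one can find a positive $a\in P$ with $f(a)\ge(1-\eta)^2\max_Pf$.
\end{lemma}

\subsection{Elasticity at Most Two}
\begin{theorem}\label{thm:alg1}
Fix $d\in(0,1)$ and $r\in(0,1/2]$. For every $\varepsilon\in(0,1)$, a deterministic algorithm with $\mathrm{poly}(n,1/\varepsilon)$ queries and operations has ratio $\rho_d+\varepsilon$ on $\cF(r,d)$. On the members of $\cF(r,d)$ that are homogeneous of degree $d$, its ratio is $1+\varepsilon$.
\end{theorem}
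\begin{proof}
We may take $r=1/2$. Consider the values $s=\eta V_0(1+\eta)^j$, $j\ge0$, up to the first one that exceeds $n^{d/(1-d)}V_0/(1-d)$. For each $s$, apply Lemma~\ref{lem:ell} with a single block to the program
\[
\max f(a)\quad\text{s.t. }\sum_i\sqrt{a_i}\le\sqrt s.
\]
By Lemma~\ref{lem:range}, some value is at least $s^*$, and the first such value is at most $s^*+\eta q^*$. The corresponding profile satisfies
\[
\Phi(a)\ge(1-\eta)^2q^*-\frac{s^*+\eta q^*}d\ge V-\frac{3\eta q^*}d\ge\Big(1-\frac{3\eta}{d(1-d)}\Big)V.
\]
Keep the profile with the largest $\Phi$, query the $I$ contracts of Lemma~\ref{lem:round}, and return the best. Both claims follow when $\eta$ and $1/I$ are sufficiently small multiples of $\varepsilon$.
\end{proof}

\subsection{Elasticity Above Two}
For $r>1/2$, the constraint $\hn a\le s$ is not convex in the variables $a_i^r$. We guess how the budget is divided among $L$ blocks, and relax the constraint within each block.

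\begin{theorem}\label{thm:alg2}
Fix $d\in(0,1)$ and $r\in(1/2,1]$. For every integer $1\le L\le n$, a deterministic algorithm with $4^L\,\mathrm{poly}(n)$ queries and operations has ratio $O((n/L)^\alpha)$ on $\cF(r,d)$. In particular, polynomially many suffice for ratio $O((n/\log n)^\alpha)$.
\end{theorem}
\begin{proof}
Split the agents into $L$ nonempty blocks of size at most $b=\lceil n/L\rceil$. Put $R=4b^{2-1/r}$ and $t=(8R)^{-1/(1-d)}$. For $s>0$ and positive integers $\nu_1,\dots,\nu_L$ with sum at most $2L$, define
\[
P_{s,\nu}=\Big\{a\ge0:\sum_{i\in B_j}a_i^r\le(\nu_j\sqrt s/L)^{2r}\text{ for all }j\Big\}.
\]
There are $\binom{2L}L\le4^L$ choices of $\nu$. Since $2r\ge1$,
\[
\Big(\sum_{i\in B_j}a_i^r\Big)^{\frac1{2r}}\le\sum_{i\in B_j}\sqrt{a_i}\le b^{1-\frac1{2r}}\Big(\sum_{i\in B_j}a_i^r\Big)^{\frac1{2r}}.
\]
By the left inequality, every $a$ with $\hn a\le s$ lies in some $P_{s,\nu}$: take $\nu_j=1+\lfloor L\sum_{i\in B_j}\sqrt{a_i/s}\rfloor$. By the right inequality, every $a\in P_{s,\nu}$ has $\hn a\le Rs$.

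Apply Lemma~\ref{lem:ell} with $\eta=1/4$ to every $P_{s,\nu}$, where $s=2^l\,t\,d\,V_0$ and $0\le l\le\lceil\log_2(n^{d/(1-d)}/(1-d))\rceil$. By Lemma~\ref{lem:range}, one of these values $s$ lies in $[tdq^*,2tdq^*]$, and then $\hn{ta^*}\le s$. Take $\nu$ with $ta^*\in P_{s,\nu}$. By \eqref{eq:scale}, the profile found for this pair satisfies
\[
\Phi(a)\ge\tfrac12t^dq^*-2Rtq^*=\tfrac14t^dq^*\ge\tfrac14t^dV.
\]
We have $t^{-d}=O((n/L)^\alpha)$. Applying Lemma~\ref{lem:round} with $I=1$ to the profile with the largest $\Phi$ completes the proof.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lb}
Both lower bounds use a reference function $f_0$ and a more profitable function $f_S$ that depends on a random set $S$ of agents.

\subsection{Hiding a Set of Agents}
\begin{lemma}\label{lem:hide}
Let $f_0$ and the $f_S$ be regular, with $\OPT(f_S)=A$ for all $S$. Suppose that for every $a>0$, with probability at least $1-\delta$, the functions $f_S$ and $f_0$ agree near $a$. If a randomized algorithm with at most $Q$ queries has ratio $\rho$ on a class containing these functions, then
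\[
\frac1\rho\le\frac{\OPT(f_0)}A+(Q+1)\delta.
\]
\end{lemma}
\begin{proof}
Fix the algorithm's random choices and run it on $f_0$. Record the queried profiles, and the equilibria of the queried contracts and of the output contract. These at most $Q+1$ points do not depend on $S$. With probability at least $1-(Q+1)\delta$, the two functions agree near all of them. In that event the recorded equilibria also satisfy the first-order conditions for $f_S$. The run on $f_S$ is then identical, and earns at most $\OPT(f_0)$. Otherwise it earns at most $A$. Now average over $S$ and the random choices.
\end{proof}

In the event above, the two induced production functions also agree near each queried contract. So our lower bounds remain valid if a contract query returns derivatives of $F$, as in the oracle of \citet{zuo24}.

To keep the instances inside $\cF(r,d)$, fix $N\ge1$. Call a function $g$ on $\R^n_{++}$ \emph{admissible} if it is positive, $C^1$, concave and nondecreasing, has returns to scale at most $d$, and $g(x^{1/r})^{-N}$ is convex in $x$. It may depend on only some of the coordinates.

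\begin{lemma}\label{lem:adm}
Let $u$ and $\mu$ be positive, nondecreasing $C^1$ functions on open orthants that are homogeneous of degree one.
\begin{enumerate}
\item[(a)] If $u$ is concave, then $u(a^r)^{d/r}$ is admissible.
\item[(b)] If $\mu$ is convex and $g_1,\dots,g_l$ are admissible, then so is $\mu(g_1^{-N},\dots,g_l^{-N})^{-1/N}$.
\item[(c)] Let $g$ be admissible and $\eta>0$. For each agent $i$, let $\phi_i$ be an admissible, strictly concave function of one variable with $\phi_i(0+)=0$. Then
\[
f(a)=\Big(g(a)^{-N}+\eta\sum_i\phi_i(a_i)^{-N}\Big)^{-1/N},
\]
extended by zero to the boundary, belongs to $\cF(r,d)$.
\end{enumerate}
\end{lemma}

We also need a smooth substitute for the sum of the smallest coordinates of a vector. Let $m\ge8$ and $k=\lfloor m/4\rfloor$. Write $w(S)=\sum_{i\in S}w_i$, and define
\begin{gather*}
W=\{w\in[0,1]^m:\|\one-w\|_2^2\le k\},\\
T(x)=\min_{w\in W}w\cdot x,\qquad T_S(x)=\min_{w\in W,\ w(S)\ge|S|/4}w\cdot x.
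\end{gather*}

\begin{lemma}\label{lem:T}
The function $T$ is a symmetric aggregator, and $T_S$ is an aggregator when $|S|<m/2$. For $x>0$, the unique minimizer defining $T(x)$ is $\nabla T(x)$, and its coordinates have mean at least $1/2$. The value $T(x)$ is at most the sum of the $m-k$ smallest coordinates of $x$. It is positive if $x\ge0$ has more than $k$ positive coordinates.
\end{lemma}

Lemmas~\ref{lem:adm} and~\ref{lem:T} are proved in Appendix~\ref{app:lb}.

\subsection{The Polynomial Ratio Is Optimal}
\begin{theorem}\label{thm:lb1}
Fix $d\in(0,1)$ and $r\in(1/2,1]$, and let $n\ge2$ and $Q\ge1$. Every randomized algorithm with at most $Q$ queries has ratio $\Omega((n/\log(nQ))^\alpha)$ on $\cF(r,d)$. This holds even on the members that are homogeneous of degree $d$.
\end{theorem}
\begin{proof}
Let $\ell=\lceil8\ln((Q+1)n^\alpha)\rceil=O(\log(nQ))$. Every ratio is at least one, so we may assume $\ell<n/2$. Take $m=n$, and let $S$ be a uniformly random set of $\ell$ agents. With $\eta=n^{-1-2d}(\ell/4)^{-d/r}$, define
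\[
f_0(a)=\Big(T(a^r)^{-d/r}+\eta\sum_ia_i^{-d}\Big)^{-1},
\]
and define $f_S$ in the same way from $T_S$. By Lemma~\ref{lem:adm} with $N=1$, these functions lie in $\cF(r,d)$. By symmetry, $\OPT(f_S)$ does not depend on $S$. Each function is homogeneous of degree $d$, so maximizing $\Phi$ along rays gives
\[
V(f)=(1-d)\,d^{\frac{2d}{1-d}}\sup_{a>0}\bigg(\frac{f(a)}{\hn a^d}\bigg)^{\frac1{1-d}}.
\]

Suppose $\hn a=1$. Apart from the $k$ largest coordinates, every $\sqrt{a_i}$ is at most $1/k$, so $a_i^r\le k^{1-2r}\sqrt{a_i}$. Hence $T(a^r)\le k^{1-2r}$ and $f_0(a)\le k^{-(2-1/r)d}$. By Lemma~\ref{lem:round}, $\OPT(f_0)=O(n^{-\alpha})$.

Next let $a_i=1$ on $S$ and $a_i=n^{-2}$ elsewhere. Then $\hn a\le4\ell^2$ and $T_S(a^r)\ge\ell/4$. The choice of $\eta$ gives $f_S(a)\ge\frac12(\ell/4)^{d/r}$. By Lemma~\ref{lem:round}, $\OPT(f_S)=\Omega(\ell^{-\alpha})$.

Finally, fix any $a>0$ and let $w=\nabla T(a^r)$. If $w(S)>\ell/4$, then $f_S=f_0$ near $a$, by continuity of $\nabla T$. The mean of $\ell$ numbers drawn without replacement from a population in $[0,1]$ falls at least $t$ below its expectation with probability at most $e^{-2\ell t^2}$ \citep{hoeffding}. So $\Pr[w(S)\le\ell/4]\le e^{-\ell/8}$. Lemma~\ref{lem:hide} now gives $1/\rho\le O((\ell/n)^\alpha)+n^{-\alpha}$.
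\end{proof}

\subsection{The Constant Ratio Is Optimal}
Here one agent, the worker, has an equal-revenue technology. The other agents can be motivated with negligible shares. If those in $S$ work much harder than the rest, the worker's marginal product rises, and the same output can be bought with a smaller share. The worker's technology is given by the following lemma, proved in Appendix~\ref{app:lb}. Put $\hat q=1/(1-d)$.

\begin{lemma}\label{lem:phi}
For every $\varepsilon>0$ there are $N\ge1$ and an admissible, strictly concave function $\phi$ of one variable with $\phi(0+)=0$ such that $\phi\cdot(1-1/\phi')\le1$ everywhere, and $\phi(\hat s)=\hat q$ for $\hat s=d(\hat q-\rho_d)+2\varepsilon$.
\end{lemma}

\begin{theorem}\label{thm:lb2}
Fix $d\in(0,1)$, $r\in(0,1]$ and $1\le\rho<\rho_d$. Every randomized algorithm with ratio $\rho$ on $\cF(r,d)$ needs $\Omega(2^{n/4})$ queries, where the implicit constant may depend on $\rho$.
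\end{theorem}
\begin{proof}
Label the agents $0,1,\dots,m$, where $m=n-1\ge8$ and agent $0$ is the worker. Write $x=(a_1^r,\dots,a_m^r)$. Let $S$ be a uniformly random subset of $\{1,\dots,m\}$ of size $\lfloor m/2\rfloor>k$, with complement $\bar S$ in that set. Fix a small $\varepsilon>0$, and take $N,\phi,\hat s$ from Lemma~\ref{lem:phi}.

\emph{The instances.} For constants $C,D>0$ chosen below, let
\[
g_0=\Big(\phi(a_0)^{-N}+\big(C\,T(x)^{d/r}\big)^{-N}\Big)^{-1/N},\qquad
\psi_S=\kappa\big(a_0^r+D\,x(\bar S)\big)^{d/r},
\]
where $\kappa=(1-3\varepsilon)\hat q/\hat s^{\,d}$. We combine them by a smoothed minimum. Let $\mu(v,v')=\mathbb E\max(v,\xi v')$, with $\xi$ uniform on $[1-\varepsilon,1]$. This function is convex, nondecreasing and homogeneous of degree one. It is $C^1$ on $\R^2_{++}$ because $\xi$ has a density. Put $g_S=\mu(g_0^{-N},\psi_S^{-N})^{-1/N}$. Then
\begin{equation}\label{eq:min}
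g_S=\begin{cases}
g_0&\text{where }\psi_S\ge g_0,\\
(1-\varepsilon/2)^{-1/N}\psi_S&\text{where }\psi_S\le(1-\varepsilon)g_0.
\end{cases}
\end{equation}
The functions $g_0$ and $g_S$ are admissible by Lemma~\ref{lem:adm}(a) and (b). Apply part (c) to each, with a parameter $\eta$, with $\phi_0=\phi$, and with $\phi_i(a_i)=a_i^d$ for $i\ge1$. Call the results $\tilde f_0$ and $\tilde f_S$. Finally, for $\Lambda>0$ set
\[
f_0(a)=\tilde f_0(a_0,\Lambda a_1,\dots,\Lambda a_m),\qquad
f_S(a)=\tilde f_S(a_0,\Lambda a_1,\dots,\Lambda a_m).
\]
Rescaling coordinates preserves membership in $\cF(r,d)$.

\emph{The constants.} Define a profile $\hat a$ by $\hat a_0=\hat s$, $\hat a_i=1$ on $S$, and $\hat a_i=\lambda$ on $\bar S$. We choose the constants in the following order. By symmetry, none of them depends on $S$.
\begin{enumerate}
\item Choose $C$ so large that $g_0(\hat a)\ge(1-\varepsilon)\hat q$ for all $\lambda>0$. This is possible because $T$ is nondecreasing and is positive at the indicator vector of $S$.
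\item Choose $D$ so that $\kappa(D/m)^{d/r}\ge C$.
\item As $\lambda\to0$, we have $\psi_S(\hat a)\downarrow(1-3\varepsilon)\hat q$ and $\partial_0\psi_S(\hat a)\to(1-3\varepsilon)d\hat q/\hat s$. Choose $\lambda>0$ with $\psi_S(\hat a)<(1-2\varepsilon)\hat q$ and $\partial_0\psi_S(\hat a)>(1-4\varepsilon)d\hat q/\hat s$. The second case of \eqref{eq:min} then holds near $\hat a$.
\item As $\eta\to0$, the value and gradient of $\tilde f_S$ at $\hat a$ tend to those of $g_S$. Choose $\eta>0$ with $\tilde f_S(\hat a)>(1-4\varepsilon)\hat q$ and $\partial_0\tilde f_S(\hat a)>(1-4\varepsilon)d\hat q/\hat s$.
\item All partial derivatives of $\tilde f_S$ are positive. Choose $\Lambda$ with $\sum_{i\ge1}1/(\Lambda\,\partial_i\tilde f_S(\hat a))\le\varepsilon$.
\end{enumerate}

\emph{The value of $f_S$.} The profile $(\hat a_0,\hat a_1/\Lambda,\dots,\hat a_m/\Lambda)$ is the equilibrium of the contract $\beta_i=1/\partial_if_S$, with the derivatives taken at that profile. For small $\varepsilon$, the common value $A=\OPT(f_S)$ therefore satisfies
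\[
A\ge(1-4\varepsilon)\hat q\Big(1-\varepsilon-\frac{\hat s}{(1-4\varepsilon)d\hat q}\Big).
\]
The right side tends to $\rho_d$ as $\varepsilon\to0$. We take $\varepsilon$ small enough that $A\ge(\rho+\rho_d)/2$.

\emph{The value of $f_0$.} The function $f_0^{-N}$ is $(1+\eta)\phi(a_0)^{-N}$ plus a positive function of the other efforts. Hence $f_0\le\phi(a_0)$ and
\[
\partial_0f_0=(1+\eta)\big(f_0/\phi(a_0)\big)^{N+1}\phi'(a_0)\le\phi'(a_0).
\]
A contract that induces $a$ thus has $\beta_0\ge1/\phi'(a_0)$. If its utility is positive, that utility is at most $\phi(a_0)(1-1/\phi'(a_0))\le1$. So $\OPT(f_0)\le1$.

\emph{Agreement.} Fix $a>0$ and a set of $k$ indices holding the largest coordinates of $x$. This set lies inside $S$ with probability at most $2^{-k}$. If it does not, then $x(\bar S)$ is at least each of the $m-k$ remaining coordinates, so $T(x)\le m\,x(\bar S)$. In that case
\[
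g_0<C\,T(x)^{d/r}\le\kappa\big(D\,x(\bar S)\big)^{d/r}<\psi_S,
\]
and \eqref{eq:min} shows that $\tilde f_S=\tilde f_0$ near $a$. The same probability bound holds after rescaling. Lemma~\ref{lem:hide} gives
\[
Q+1\ge\Big(\frac1\rho-\frac2{\rho+\rho_d}\Big)2^{\lfloor(n-1)/4\rfloor}.\qedhere
\]
\end{proof}

\section{Discussion}
For regular production, elasticity at most two is necessary for quasiconcavity of the induced production function. Among the classes $\cF(r,d)$, it also marks exactly where polynomially many queries give a ratio independent of the size of the team. Some restriction on production is unavoidable. The exponent $\alpha$ tends to infinity as $d\to1$, so polynomially many queries cannot give a polynomial ratio on the class of all regular functions. We leave two questions open.

\paragraph{Stronger Complementarity} Theorem~\ref{thm:alg1} also applies when efforts are at least as complementary as in the Cobb--Douglas case. Our lower bound needs $r>0$, so a constant smaller than $\rho_d$ may be attainable in that range.

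\paragraph{Explicit Production Functions} Our lower bounds concern oracle access. We do not know whether the same ratios are NP-hard to improve when $f$ is given by a formula.

\appendix
\section{Missing Proofs}
\subsection{Solving the convex programs}\label{app:alg}
\begin{proof}[Proof of Lemma~\ref{lem:range}]
The bounds $s^*\le dq^*$ and $V\le q^*$ follow from $0<V=q^*-s^*/d$. For $0<t<1$, the inequality $\Phi(a^*)\ge\Phi(ta^*)$ and \eqref{eq:scale} give $(1-t^d)q^*\ge(1-t)s^*/d$. Dividing by $1-t$ and letting $t\to1$ gives $s^*/d\le dq^*$. So $V\ge(1-d)q^*$.

A query at the contract $(d/n)\one$ determines
\[
V_0=\max_{a\ge0}\Big\{f(a)-\frac nd\sum_ia_i\Big\}.
\]
We have $\sum_ia_i\le\hn a\le n\sum_ia_i$, so $V_0\le V$. For $t=n^{-1/(1-d)}$ we have $nt=t^d$. Evaluating at $ta^*$ gives $V_0\ge t^dq^*-t^ds^*/d=t^dV$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
Use the variables $x_i=a_i^r/w_j$ for $i\in B_j$. Then $P$ becomes a product $X\subseteq[0,1]^n$ of simplices, with volume at least $1/n!$, and $f$ becomes a nondecreasing quasiconcave function $G$. Let $x^*$ maximize $G$ on $X$. The set $X'=(1-\eta)x^*+\eta X\subseteq X$ has volume at least $\eta^n/n!$. By \eqref{eq:scale}, each of its points has value at least $(1-\eta)^{d/r}G(x^*)\ge(1-\eta)^2G(x^*)$.

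Run the central-cut ellipsoid method from the ball of radius $\sqrt n$ about the origin. Each step multiplies the volume by at most $e^{-1/(2n+2)}$ \citep{gls}. If the center $x$ is not interior to $X$, cut using a violated or tight constraint, which keeps all of $X$. Otherwise query $x$, and keep the half-space $\{y:\nabla G(x)\cdot(y-x)\ge0\}$. The gradient is nonzero, and by quasiconcavity this half-space contains every $y\in X$ with $G(y)\ge G(x)$. After $O(n^2\log(n/\eta))$ steps the ellipsoid has smaller volume than $X'$. Some point of $X'$ has then been cut off by a queried center of larger value. Return the best queried center.
\end{proof}

\subsection{Properties of the hard instances}\label{app:lb}
\begin{proof}[Proof of Lemma~\ref{lem:adm}]
(a) The function $u(a^r)$ is concave. So $u(a^r)^{1/r}$ is quasiconcave and homogeneous of degree one, and it is concave by (H). Its $d$-th power is concave and homogeneous of degree $d$. Also $u(x)^{-Nd/r}$ is convex, as a negative power of a positive concave function.

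(b) Let $H(v)=\mu(v_1^{-N},\dots,v_l^{-N})^{-1/N}$. This function is $C^1$, nondecreasing and homogeneous of degree one. It is quasiconcave because $H^{-N}$ is convex, so it is concave by (H). Hence $g=H(g_1,\dots,g_l)$ is $C^1$, concave and nondecreasing. Euler's identity gives
\[
a\cdot\nabla g=\sum_j\partial_jH\,(a\cdot\nabla g_j)\le d\sum_jg_j\,\partial_jH=d\,g.
\]
Finally, $g(x^{1/r})^{-N}$ is a nondecreasing convex function of convex functions.

(c) By (b), $f$ is admissible. This gives the bounds on elasticity and returns to scale. Here the outer function $H$ is concave with positive partial derivatives. Each $\phi_i$ is strictly concave and nondecreasing, so $\phi_i'>0$. Hence $f$ is strictly concave, with positive partial derivatives. Since $f(a)\le\eta^{-1/N}\min_i\phi_i(a_i)$, the extension by zero is continuous.

It remains to show that every $p>0$ is a gradient. By \eqref{eq:scale}, $f(a)\le\|a\|_\infty^df(\one)$ when $\|a\|_\infty\ge1$, so $f(a)-p\cdot a$ attains its maximum. The maximum is positive, because $f(t\one)\ge t^df(\one)$ for $t\le1$. It is therefore attained at an interior point, where $\nabla f=p$.
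\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Both feasible sets are compact and convex, and they contain $\one$. So $T$ and $T_S$ are continuous, concave, nondecreasing and homogeneous of degree one, and $T$ is symmetric. By Cauchy--Schwarz, every $w\in W$ has $\sum_iw_i\ge m-\sqrt{mk}\ge m/2$. In particular, both functions are positive at every $x>0$.

Fix $x>0$. Every minimizer satisfies $\|\one-w\|_2^2=k$, since otherwise a positive coordinate could be lowered. In the case of $T_S$ this coordinate can be taken outside $S$, because $w(S)\le|S|<m/2$. The midpoint of two distinct minimizers would be a minimizer strictly inside the ball, so the minimizer is unique. The minimizers are exactly the supergradients. A concave function with a unique supergradient at each point of an open set is $C^1$ there.

The indicator vector of any $m-k$ coordinates lies in $W$, which gives the upper bound on $T$. No $w\in W$ has more than $k$ zero coordinates, which gives the last claim.
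\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $\gamma_0(q)=q-1-\ln q$ for $q\ge1$, and $\gamma_0(q)=0$ for $0\le q\le1$. With $p=(1+1/\varepsilon)/d$, put
\[
\gamma(q)=\gamma_0(q)+\varepsilon(q/\hat q)^{1/d}+\varepsilon(q/\hat q)^p.
\]
This is a strictly convex $C^1$ bijection of $(0,\infty)$ with positive derivative. So $\phi=\gamma^{-1}$ is $C^1$, increasing and strictly concave, with $\phi(0+)=0$. Since $\hat q-1=d\hat q$ and $\ln\hat q=d\rho_d$, we have $\gamma(\hat q)=\hat s$. Since $\gamma'(q)\ge1-1/q$, at $q=\phi(a)$ we have
\[
\phi(a)\big(1-1/\phi'(a)\big)=q\big(1-\gamma'(q)\big)\le1.
\]

The bound on returns to scale is equivalent to $d\,q\,\gamma'(q)-\gamma(q)\ge0$. For $q\le1$ this expression equals $(q/\hat q)^p$. For $q\ge1$ it equals
\[
\ln q-(1-d)(q-1)+(q/\hat q)^p.
\]
If $1\le q\le\hat q$, then $\ln q\ge(q-1)/q\ge(1-d)(q-1)$. If $q\ge\hat q$, then $(q/\hat q)^p\ge(1-d)q$. So the expression is nonnegative in every case.

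The function $q\gamma'(q)/\gamma(q)$ is continuous, with limits $1/d$ at zero and $p$ at infinity. Let $N$ be its supremum, which is finite and exceeds one. Then $\gamma(q)/q^{N+1}$ is nonincreasing. At $q=\phi(a)$, the derivative of $\phi(a)^{-N}$ with respect to $\ln a$ is
\[
-\frac{N\gamma(q)}{q^{N+1}\gamma'(q)},
\]
which is negative and nondecreasing in $q$. So $\phi(a)^{-N}$ is a decreasing convex function of $\ln a$. Since $\ln(x^{1/r})$ is concave in $x$, the function $\phi(x^{1/r})^{-N}$ is convex. Hence $\phi$ is admissible.
\end{proof}

\end{document}
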